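# Subconvexity with a Defect and Multiplier Rules in Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study weakly efficient solutions of cone-constrained vector minimization problems in real linear spaces. The ordering cone has nonempty core, and the cone generated by the constraints is a linear subspace. The partial generalized subconvexlikeness of Adán and Novo is replaced by a two-point inequality with a defect $\delta$, measured by a seminorm $p$ on the constraint space. If $p$ does not contain the spaces $\ell_1^n$ uniformly, a linear operator rule still holds after adding a penalty term. Its parameter is at most $\delta$ times a factor depending only on $p$. For equality constraints we find the best factor up to absolute constants for every nonzero seminorm. In infinite-dimensional inner product spaces it is exactly $2+\sqrt2$. For $\delta=0$ we recover the rule of Adán and Novo, under a constraint qualification that is missing from its original statement.

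*Keywords:* Vector optimization, weak efficiency, partial generalized subconvexlikeness, approximate convexity, exact penalty

*Mathematics Subject Classification:* 90C26, 90C29, 90C46, 46B07

## 1. Introduction and Preliminaries

Since Fan [2], multiplier rules have been derived from convexity properties of the image of a problem rather than of its data (see, for instance, [14]). Adán and Novo [18] introduced partial generalized subconvexlikeness in real linear spaces. Their main result (theorem 3.8 in [18]) states that, under this hypothesis and a Slater condition, a weakly efficient point is also weakly efficient for $f+T_0\circ g$, for some positive linear operator $T_0$. Later authors asked only for convexity of a closure or an interior of the conic image [21, 24, 25], or characterized geometrically the existence of a separating functional [26, 27]. These results give no estimate when their hypothesis fails by a small amount.

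Without convexity one may replace the operator by a convex process [28], or add a penalty term. This leads to the sharp augmented Lagrangian [13, 15] and to nonlinear Lagrangians for vector problems [20]. For scalar problems in finite dimension, Peng, Kasimbeyli, Flores-Bazán and Yao [29] show that a finite penalty parameter exists exactly when the perturbation function is calm. They also describe all admissible multipliers and parameters through its radial derivative. In another direction, Aubin and Ekeland [5] bound the duality gap by a lack of convexity that involves combinations of arbitrarily many points. Passing from two points to many has a cost. The constant in the Hyers-Ulam theorem [1] grows logarithmically with the dimension, and that theorem fails in every infinite-dimensional normed space [12, 17].

In this paper we show that the multiplier rule is more stable than convexity itself. We assume only that two points of the conic image, with constraint values $z_1,z_2$, can be added at a cost $\delta(p(z_1)+p(z_2))$ in the objective. Under the constraint qualification of definition 3.2 we obtain the following.

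1. The operator rule holds with a penalty term of parameter $2\kappa(p)\delta$, or $\kappa(p)\delta$ for equality constraints, whenever an explicit constant $\kappa(p)$ is finite (theorem 3.5). No calmness or Lipschitz condition is assumed. The parameter does not depend on the size of the multiplier or on the margin in the constraint qualification.
2. For inner product norms $\kappa(p)=2+\sqrt2$, whatever the number of constraints. For equality constraints in infinite dimension this factor is optimal (theorem 4.2).
3. For equality constraints and any $p\neq0$, the optimal factor and $\kappa(p)$ are both comparable to $\log(1+N(p))$. Here $N(p)$ is the supremum of those $n$ for which $(Z,p)$ contains $\ell_1^n$ with distortion 2. For $m$ scalar equations the order is $\log m$ in the sum norm and $\log\log m$ in the maximum norm (theorem 4.2 and corollary 4.3).

For $\delta=0$ the penalty disappears and we obtain a corrected form of theorem 3.8 in [18]; as printed, that theorem is false (see the remarks in section 3). The case $\delta=0$ needs only the scalarization of Gerth and Weidner [11] and the Hahn-Banach theorem. What we believe to be new is the rule for $\delta>0$ and the determination of its constant.

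Several ideas come from the theory of quasi-linear functionals, which satisfy a two-sided version of our inequality. Kalton [6] proved that on B-convex spaces they are close to linear functionals, and Ribe [7] gave a counterexample on $\ell_1$, which we use in section 4. Quantitative and related results are in [16, 19, 23]. The one-sided problem has a different answer: for the maximum norm, the two-sided constant is bounded independently of the dimension [10]. We also use Maurey's sampling method [8], Elton's theorem [9, 22] and James' blocking argument [3].

Section 2 introduces the defect and the constant $\kappa(p)$. Section 3 contains the alternative theorem and the operator rule, and section 4 the lower bounds.

Throughout, $Y$ and $Z$ are real linear spaces. The sets $K\subset Y$ and $M\subset Z$ are convex cones containing $0$, not necessarily pointed, with $K\ne Y$ and $\operatorname{cor}(K)\neq\emptyset$. We fix $e\in\operatorname{cor}(K)$ and a seminorm $p$ on $Z$. Linear maps are not assumed continuous. Our notation is as follows.

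1. $\operatorname{cor}(S)$ is the algebraic interior of $S$, and $\operatorname{cone}(S)=\{\alpha s:\alpha\ge0,\ s\in S\}$.
2. $M'$ is the set of linear functionals on $Z$ that are nonnegative on $M$. The cone $K'$ is defined in the same way.
3. For $\delta\ge 0$, a real function $v$ on a convex cone $F\subset Z$ is *$\delta$-sublinear* if $v(\alpha z)=\alpha v(z)$ for $\alpha\ge0$ and
$$v(z_1+z_2)\le v(z_1)+v(z_2)+\delta\,(p(z_1)+p(z_2))\qquad(z_1,z_2\in F).\tag{1.1}$$
4. $\varphi(t)=t\log_2|t|$, with $\varphi(0)=0$.

We recall (see [4]) that $0\notin\operatorname{cor}(K)$ and $\operatorname{cor}(K)+K=\operatorname{cor}(K)$. If $k\in\operatorname{cor}(K)$ and $y\in Y$, then $k+ty\in\operatorname{cor}(K)$ for small $|t|$. There is $\mu\in K'$ with $\mu(e)=1$, and it is positive on $\operatorname{cor}(K)$. We fix such a $\mu$.

The binary entropy lies between $0$ and $1$, so
$$0\le\varphi(s+t)-\varphi(s)-\varphi(t)\le s+t\qquad(s,t\ge0).\tag{1.2}$$
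Since $\varphi$ is odd and two of the numbers $s,t,-s-t$ have the same sign, it follows that
$$|\varphi(s+t)-\varphi(s)-\varphi(t)|\le|s|+|t|\qquad(s,t\in\mathbb R).\tag{1.3}$$

## 2. Partial generalized subconvexity with a defect

For a nonempty set $A\subset Y\times Z$ put
$$C_A=\operatorname{cone}(A)+\operatorname{cor}(K)\times M,$$
and let $D_A$ be the projection of $C_A$ on $Z$. Both sets are stable under multiplication by positive numbers. In the terminology of [18], $A$ is $(K,M)$ *partial generalized subconvexlike* (PGSCL) if $C_A$ is convex, that is, if $C_A+C_A\subset C_A$. We weaken this in two ways: only points whose first component lies on the line $\mathbb Re$ are added, and an error is allowed.

**Definition 2.1.** *Let $\delta\geq0$.*

1. *$A$ is* $\delta$-PGSCL, *with respect to $e$ and $p$, if for all $(t_1e,z_1),(t_2e,z_2)\in C_A$,*
$$\big((t_1+t_2+\delta p(z_1)+\delta p(z_2))\,e,\ z_1+z_2\big)\in C_A.$$
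2. *The* value functional *of $A$ is $v_A(z)=\inf\{t\in\mathbb R:(te,z)\in C_A\}$, for $z\in D_A$.*

For $\delta=0$ the seminorm plays no role, and we may take $p=0$.

**Lemma 2.2.** *Let $A\subset Y\times Z$ be nonempty.*

1. *$v_A<+\infty$ on $D_A$. Moreover, $(te,z)\in C_A$ if and only if $z\in D_A$ and $t>v_A(z)$.*
2. *$v_A(\alpha z)=\alpha v_A(z)$ for $\alpha>0$.*
3. *If $A$ does not meet $-(\operatorname{cor}(K)\times M)$, then $v_A(0)=0$.*
4. *$A$ is $\delta$-PGSCL if and only if $D_A$ is convex and $v_A$ satisfies* (1.1) *on $D_A$, the value $-\infty$ being allowed.*

**Proof.**

1. Write $z\in D_A$ as $u+m$, with $(y,u)\in\operatorname{cone}(A)$ and $m\in M$. For large $t$ we have $te-y\in\operatorname{cor}(K)$, so $(te,z)\in C_A$. The set of all $t$ with $(te,z)\in C_A$ is an open half-line or $\mathbb R$, by the properties of the core.
2. This follows from $\alpha C_A=C_A$.
3. Since $(te,0)\in C_A$ for $t>0$, we have $v_A(0)\le0$. If $v_A(0)<0$, then $(0,0)\in C_A$, so $\alpha a\in-(\operatorname{cor}(K)\times M)$ for some $a\in A$ and $\alpha\ge0$. Here $\alpha>0$ because $0\notin\operatorname{cor}(K)$, and this contradicts the hypothesis.
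4. This is definition 2.1 rewritten by means of (1). □

The next proposition relates the new notion to those of [18]. Its last item shows that, as in [18], the error may also be placed in the inequality constraints. There one takes $\theta=-\bar z$, with $\bar z$ the constraint value of a Slater point.

**Proposition 2.3.** *Let $A\subset Y\times Z$ be nonempty.*

1. *If $A$ is $(K,M)$ PGSCL, then it is $0$-PGSCL.*
2. *If $D_A$ is convex and $|v_A-w|\le bp$ on $D_A$, with $w$ real and sublinear and $b\ge0$, then $A$ is $2b$-PGSCL.*
3. *Let $Z=Z_1\times Z_2$ and $M=M_1\times M_2$. Suppose that $A$ contains a point $\bar a=(\bar y,\bar z)$ with $-\bar z\in\operatorname{cor}(M_1)\times M_2$.*

   *(a) If $A$ is $(K\times M_1,M_2)$ PGSCL, then it is $(K,M)$ PGSCL.*

   *(b) If $D_A$ is convex and its projection $D_2$ on $Z_2$ satisfies $D_2=-D_2$, then $D_A$ is a linear subspace.*
4. *Let $(\bar te,-\theta)\in C_A$, with $\bar t\ge0$ and $\delta p(\theta)\le1/2$. Suppose that for all $c_i=(t_ie,z_i)\in C_A$, $i=1,2$,*
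$$c_1+c_2+\delta(p(z_1)+p(z_2))\,(e,\theta)\in C_A.$$
*Then $A$ is $5(1+\bar t)\delta$-PGSCL.*

**Proof.** Item (1) is immediate, and (2) follows from lemma 2.2.4 and the triangle inequality.

3. (a) By hypothesis, $C^\circ=\operatorname{cone}(A)+\operatorname{cor}(K)\times\operatorname{cor}(M_1)\times M_2$ is closed under addition. Clearly $C^\circ\subset C_A$. Conversely, let $a\in\operatorname{cone}(A)$, $k\in\operatorname{cor}(K)$ and $m\in M$. For small $s>0$, both brackets in
$$a+(k,m)=\big[a+(k/2,\ m-s\bar z/2)\big]+\big[s\bar a+(k/2-s\bar y,\ -s\bar z/2)\big]$$
belong to $C^\circ$. Hence $C_A=C^\circ$.

   (b) For $z_1\in Z_1$ and large $t$ we have $(z_1,0)-t\bar z\in M$. Thus $Z_1\times\{0\}\subset D_A$, and so $D_A=Z_1\times D_2$. The symmetric convex cone $D_2$ is a subspace.

4. Put $\sigma=p(z_1)+p(z_2)$. We may assume $\delta\sigma>0$. The point $c_3=c_1+c_2+\delta\sigma(e,\theta)$ lies in $C_A$, and its second component satisfies $p(z_3)\le3\sigma/2$. Let
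$$s=\frac{\delta(\sigma+p(z_3))}{1-\delta p(\theta)}\le5\delta\sigma .$$
Applying the hypothesis to $c_3$ and $s(\bar te,-\theta)$ gives $c_1+c_2+(s(1+\bar t)e,0)\in C_A$. Lemma 2.2.1 finishes the proof. □

We now define the constants attached to $p$. All random vectors take finitely many values, and $\bar\xi_n$ denotes the mean of $n$ independent copies of $\xi$.

**Definition 2.4.**

1. *$\beta_n$ is the least nonnegative number such that $\mathbb E\,p(\bar\xi_n)^2\le\beta_n^2\,\mathbb E\,p(\xi)^2$ for every random vector $\xi$ in $Z$ with $\mathbb E\xi=0$. We put*
$$\kappa(p)=\sum_{k=0}^\infty\beta_{2^k}.$$
2. *$N(p)$ is the supremum of the integers $n\geq0$ for which there are $u_1,\dots,u_n\in Z$ with*
$$\tfrac12\sum|a_i|\le p\Big(\sum a_iu_i\Big)\le\sum|a_i|\qquad(a\in\mathbb R^n).\tag{2.1}$$

By convexity $\beta_n\le1$. Taking means of means gives $\beta_{nm}\le\beta_n\beta_m$. Also $\kappa(0)=0$ and $N(p)\le\dim Z$. The condition $N(p)<\infty$ is the classical B-convexity; it holds, for example, in $L^r$ for $1<r<\infty$.

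We shall use Elton's theorem [9] in the form of theorem 3 in [22]. Here and below, $\varepsilon_i$ are independent uniform random signs.

> *There is an absolute constant $c>0$ with the following property. If $z_1,\dots,z_n$ lie in the unit ball of a real Banach space and $\mathbb E\|\sum\varepsilon_iz_i\|\ge\eta n$, then there is a set $I$ of at least $c\eta^2n$ indices such that $\|\sum_{i\in I}a_iz_i\|\ge c\eta\sum_{i\in I}|a_i|$ for all real $a_i$.*

It applies to seminorms, by passing to the quotient of $\operatorname{span}\{z_i\}$ by the null space of $p$.

**Proposition 2.5.** *Let $p\ne0$.*

1. *If $p$ is an inner product norm, then $\kappa(p)=2+\sqrt2$.*
2. *$\kappa(p)\le c_1\log_2(1+N(p))$, where $c_1$ is an absolute constant.*
3. *On $\mathbb R^m$ the sum norm has $N(p)=m$, and the maximum norm has $\log_2m<N(p)\le8\ln(2m)$.*

**Proof.**

1. By independence, $\beta_n=n^{-1/2}$. Hence $\kappa(p)=\sum_k2^{-k/2}=2+\sqrt2$.

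2. Assume $N=N(p)<\infty$, and note that $N\ge1$. Put
$$\tau_n=\sup\Big\{\tfrac1n\,\mathbb E\,p\Big(\sum_{i=1}^n\varepsilon_iz_i\Big):\ p(z_i)\le1\Big\}.$$
Call a finite family in the unit ball a *$b$-family* if $p(\sum a_iu_i)\ge b\sum|a_i|$ for all coefficients. By Elton's theorem there are absolute constants $b_0,c_0\in(0,1)$ such that $\tau_n>2^{-10}$ yields a $b_0$-family of at least $c_0n$ vectors.

   A $b$-family of $k^2$ vectors yields a $\sqrt b$-family of $k$ vectors. To see this, split it into $k$ blocks of size $k$. If no block is a $\sqrt b$-family, each block has a combination $w_i$, with coefficients of absolute sum $1$, such that $p(w_i)<\sqrt b$. Then the vectors $w_i/\sqrt b$ form a $\sqrt b$-family.

   Fix $j$ with $b_0^{1/2^j}\ge1/2$. If $\tau_n>2^{-10}$ and $c_0n\ge(N+1)^{2^j}$, then $j$ such steps give a $\frac12$-family of $N+1$ vectors, which is impossible. Therefore
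$$\tau_n\le2^{-10}\quad\text{for } n=2^s,\qquad s=\big\lceil2^j\log_2(N+1)+\log_2(1/c_0)\big\rceil .$$

   We claim that $\beta_n\le1/2$ for this $n$. Given $z_1,\dots,z_n$, let $r=(\frac1n\sum p(z_i)^2)^{1/2}$ and $U=p(\frac1n\sum\varepsilon_iz_i)$, so that $U\le r$. The vectors with $p(z_i)>32r$ contribute at most $r/32$ to $\mathbb EU$. The others contribute at most $32r\tau_n\le r/32$. Hence $\mathbb EU^2\le r\,\mathbb EU\le r^2/16$.

   Now let $\xi_i,\xi_i'$ be independent copies of a random vector $\xi$ with mean zero, independent of the signs. By Jensen's inequality and symmetry,
$$\mathbb E\,p(\bar\xi_n)^2\le\mathbb E\,p\Big(\tfrac1n\sum\varepsilon_i(\xi_i-\xi_i')\Big)^2\le4\,\mathbb E\,p\Big(\tfrac1n\sum\varepsilon_i\xi_i\Big)^2\le\tfrac14\,\mathbb E\,p(\xi)^2 .$$
This proves the claim. It follows that $\beta_{2^k}\le2^{-\lfloor k/s\rfloor}$, and so $\kappa(p)\le2s$.

3. The case of the sum norm is clear. For the maximum norm, $\ell_1^n$ embeds isometrically when $2^{n-1}\le m$, by using sign vectors as coordinate functionals. This gives the lower bound. Conversely, if (2.1) holds, then for every choice of signs some coordinate of $\sum\varepsilon_iu_i$ has modulus at least $n/2$. By Hoeffding's inequality, a given coordinate does so with probability at most $2\exp(-n/8)$. Thus $1\le2m\exp(-n/8)$. □

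The following lemma supplies our examples and, later, the lower bounds.

**Lemma 2.6.**

1. *Let $M=\{0\}$ and let $v$ be $\delta$-sublinear on $Z$. Then $A=\{(y,z):\mu(y)\ge v(z)\}$ is $\delta$-PGSCL, with $D_A=Z$ and $v_A=v$.*
2. *Let $h$ be $\delta$-sublinear on a convex cone $F\subset Z$, with $|h|\le Bp$ on $F$ and $B>0$. For $L>B$ put*
$$h_L(z)=\inf_{u\in F}\{h(u)+Lp(z-u)\}\qquad(z\in Z).$$
*Then $|h_L|\le Lp$ on $Z$, $h_L\le h$ on $F$, and $h_L$ is $\gamma\delta$-sublinear on $Z$ with $\gamma=2L/(L-B)$. If $p$ is an inner product norm, one may take $\gamma=(1-B^2/L^2)^{-1/2}$.*

**Proof.**

1. The set $A$ is a cone and $C_A=\{(y,z):\mu(y)>v(z)\}$. Now apply lemma 2.2.4.

2. We have
$$h(u)+Lp(z-u)\ge(L-B)p(u)-Lp(z),$$
while $u=0$ gives the value $Lp(z)$. Hence $|h_L|\le Lp$, and the infimum may be restricted to $p(u)\le\gamma p(z)$ with the first value of $\gamma$.

   The same restriction is valid with the second value of $\gamma$ in an inner product space. Indeed, let $u\in F$ be a unit vector, $a=\langle z,u\rangle$, $r=\|z\|$ and $s>\gamma r$. The identity
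$$s^2(s-a)^2-(s^2-r^2)\|su-z\|^2=(as-r^2)^2$$
gives $(s-a)/\|su-z\|\ge(1-r^2/s^2)^{1/2}\ge B/L$. So the derivative of $s\mapsto sh(u)+L\|z-su\|$ is nonnegative for $s>\gamma r$.

   In either case, let $u_i\in F$ satisfy $p(u_i)\le\gamma p(z_i)$. Using $u_1+u_2$ in the infimum,
$$h_L(z_1+z_2)\le\sum_{i=1}^2\big[h(u_i)+Lp(z_i-u_i)\big]+\gamma\delta\,(p(z_1)+p(z_2)).$$
Taking infima proves (1.1). Positive homogeneity and the inequality $h_L\le h$ on $F$ are clear. □

The converses of the first two items of proposition 2.3 fail. The second example shows that our results in Euclidean spaces cannot be obtained by approximating the problem with a convex one.

**Example 2.7.**

1. Let $K=\mathbb R^2_+$, $M=\mathbb R_+$, $e=(1,1)$ and
$$A=\{(s-s^2/2-u,\ -s-s^2/2-u,\ u):\ |s|\le1,\ u\in\mathbb R\}.$$
The larger of the first two coordinates is $|s|-s^2/2-u\ge-u$, with equality for $s=0$. Hence $v_A(z)=-z$, the set $A$ is $0$-PGSCL, and $(0,0,0)\notin C_A$.

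   The two points with $u=0$ and $s=\pm1$ have sum $(-1,-1,0)$, so $C_A$ is not convex. For the same reason, no nonzero element of $K'$ is nonnegative on the objective values with $u=0$. Thus no rule based on linear scalarization applies.

2. Let $n\ge2$, and let $b_0,\dots,b_n$ be an orthonormal basis of $Z=\mathbb R^{n+1}$. Let $F$ be the convex cone generated by the vectors $u_i=b_0+b_i$, $1\le i\le n$. On $F$ define the entropy
$$h\Big(\sum a_iu_i\Big)=\varphi\Big(\sum a_i\Big)-\sum\varphi(a_i),$$
as in the constructions of [17]. Since $\sum a_i\le\|\sum a_iu_i\|$, (1.2) shows that $h$ is $1$-sublinear. It is also continuous, so $h_L\to h$ pointwise on $F$ as $L\to\infty$.

   For large $L$, therefore, $h_L$ is $2$-sublinear, $h_L(u_i)\le0$, and $h_L(\sum u_i)\ge\frac12n\log_2n$. If $w$ is sublinear and $|h_L-w|\le b\|\cdot\|$, then
$$\tfrac12n\log_2n\le\sum w(u_i)+\sqrt2\,bn\le2\sqrt2\,bn .$$
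By lemma 2.6.1 we obtain $2$-PGSCL sets whose value functionals are at distance at least $\frac16\log_2n$ from every sublinear functional.

## 3. Necessary conditions of weak efficiency

We first prove a Hahn-Banach theorem with a defect (theorem 3.3). It gives an alternative theorem (theorem 3.4), which plays the part of theorem 3.7 in [18]. From this we derive the main result (theorem 3.5). Corollary 3.6 contains the corrected theorem 3.8 of [18] and, for $Z_2=\{0\}$, corollary 3.9 of that paper.

Let $X$ be a nonempty set, and let $f:X\to Y$ and $g:X\to Z$ be mappings. We study the problem
$$K-\operatorname{Min}\{f(x):x\in X,\ g(x)\in-M\},\tag{3.1}$$
with feasible set $\Omega$. When $Z=Z_1\times Z_2$, $M=M_1\times M_2$ and $g=(g_1,g_2)$, it becomes
$$K-\operatorname{Min}\{f(x):x\in X,\ g_1(x)\in-M_1,\ g_2(x)\in-M_2\}.\tag{3.2}$$
Let $\Gamma$ be the set of linear operators $T:Z\to Y$ with $T(M)\subset K$. For a linear operator $T$ and $\rho\ge0$, the penalized Lagrangian problem in the variables $(x,z)$ is
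$$K-\operatorname{Min}\{f(x)+T(z)+\rho\,p(z)\,e:\ x\in X,\ z\in g(x)+M\}.\tag{3.3}$$
If $x_0\in\Omega$, then $(x_0,0)$ is feasible for (3.3) and has value $f(x_0)$.

**Definition 3.1.** *A feasible point of any of these problems is* weakly efficient *if no feasible point has a value in $y_0-\operatorname{cor}(K)$, where $y_0$ is its own value. The* image set at $x_0\in\Omega$ *is*
$$A(x_0)=\{(f(x)-f(x_0),\,g(x)):x\in X\}.$$

**Definition 3.2.** *Problem* (3.1) *is* regular *if $\operatorname{cone}(g(X))+M$ is a linear subspace of $Z$. Problem* (3.2) *satisfies the* Slater condition *if $g_1(\bar x)\in-\operatorname{cor}(M_1)$ for some $\bar x\in\Omega$.*

Note that $D_{A(x_0)}=\operatorname{cone}(g(X))+M$.

**Theorem 3.3.** *Let $\kappa=\kappa(p)<\infty$, and let $v$ be $\delta$-sublinear on a linear subspace $D\subset Z$.*

1. *There is a linear functional $\lambda$ on $Z$ such that $v+\lambda+\kappa\delta p\ge0$ on $D$.*
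2. *Let $P\subset D$ be a convex cone on which $v\le0$. There is a linear functional $\lambda$ on $Z$, nonnegative on $P$, such that $v+\lambda+2\kappa\delta p\ge0$ on $D$. If $p$ vanishes on $P$, the factor $2$ may be omitted.*

**Proof.**

1. Put $h=v+\kappa\delta p$. The main step is to show that
$$z_1,\dots,z_r\in D,\quad\sum z_i=0\quad\Longrightarrow\quad\sum h(z_i)\ge0.\tag{3.4}$$

   Let $F$ be the span of the $z_i$, with a Euclidean norm $|\cdot|$ and an orthonormal basis $b_1,\dots,b_d$. Repeated use of (1.1) gives
$$v\Big(\sum a_jb_j\Big)\le\sum|a_j|\max\{|v(b_j)|,|v(-b_j)|\}+d\,\delta\sum|a_j|\,p(b_j).$$
Moreover $0=v(0)\le v(z)+v(-z)+2\delta p(z)$. Hence there is a number $B$ such that $v(z)\ge-B|z|$ on $F$.

   Fix $\epsilon>0$. Put $\sigma=\sum(p(z_i)+\epsilon)$ and $\omega_i=(p(z_i)+\epsilon)/\sigma$. Let $\xi$ take the value $z_i/\omega_i$ with probability $\omega_i$. Then
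$$\mathbb E\xi=0,\qquad p(\xi)\le\sigma,\qquad\mathbb E\,v(\xi)=\sum v(z_i).$$
The vector $\bar\xi_{2n}$ is distributed as the midpoint of two independent copies of $\bar\xi_n$. By (1.1) and positive homogeneity,
$$\mathbb E\,v(\bar\xi_{2n})\le\mathbb E\,v(\bar\xi_n)+\delta\,\mathbb E\,p(\bar\xi_n)\le\mathbb E\,v(\bar\xi_n)+\delta\beta_n\sigma .$$
Adding these inequalities for $n=1,2,\dots,2^{k-1}$, we get
$$\sum v(z_i)+\kappa\delta\sigma\ge\mathbb E\,v(\bar\xi_{2^k})\ge-B\,2^{-k/2}\big(\mathbb E|\xi|^2\big)^{1/2}.$$
Letting first $k\to\infty$ and then $\epsilon\to0$ proves (3.4). The constant $B$ has disappeared, which is why no bound on $v$ is needed.

   For $z\in D$ define
$$w(z)=\inf\Big\{\sum h(z_i):\ z_i\in D,\ \sum z_i=z\Big\},$$
the infimum being over finite families. By (3.4), $-h(-z)\le w(z)\le h(z)$. Thus $w$ is real valued, and it is sublinear. The Hahn-Banach theorem gives a linear $\lambda$ on $D$ with $-\lambda\le w\le h$. Extend it linearly to $Z$.

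2. Take $\lambda$ from (1) and put $\rho=\kappa\delta$. On $P$ we have $\lambda+\rho p\ge-v\ge0$. This settles the case where $p$ vanishes on $P$.

   In general, define
$$q(z)=\inf_{m\in P}\{\rho\,p(z+m)+\lambda(m)\}\qquad(z\in Z).$$
Then $-\rho p\le q\le\rho p$, and $q$ is sublinear. Choose a linear $\ell\le q$, so that $|\ell|\le\rho p$. For $m\in P$ we have $\ell(-m)\le q(-m)\le\lambda(m)$. Therefore $\lambda+\ell\ge0$ on $P$, and $v+(\lambda+\ell)+2\rho p\ge v+\lambda+\rho p\ge0$ on $D$. □

In the remaining statements we write
$$\rho_\delta=\begin{cases}\kappa(p)\,\delta&\text{if $p$ vanishes on $M$, in particular if $M=\{0\}$,}\\ 2\kappa(p)\,\delta&\text{otherwise.}\end{cases}$$

**Theorem 3.4 (Alternative Theorem with a Defect).** *Let $\kappa(p)<\infty$. Let $A\subset Y\times Z$ be $\delta$-PGSCL, and suppose that $D_A$ is a linear subspace. Then exactly one of the following holds.*

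*(i) There is $(y,u)\in A$ with $y\in-\operatorname{cor}(K)$ and $u\in-M$.*

*(ii) There is $\lambda\in M'$ such that*
$$y+\big(\lambda(z)+\rho_\delta\,p(z)\big)e\notin-\operatorname{cor}(K)\qquad\text{for all }(y,u)\in A,\ z\in u+M.$$

*If (ii) holds and $(0,u_0)\in A$ with $u_0\in-M$, then $\lambda$ can be chosen with $\lambda(u_0)=0$.*

**Proof.** A point as in (i) violates (ii) with $z=0$.

Suppose that (i) fails. By lemma 2.2, $v_A(0)=0$ and
$$0\le v_A(z)+v_A(-z)+2\delta p(z)\qquad(z\in D_A).$$
Since $v_A(-z)<+\infty$, the functional $v_A$ is real valued. Hence it is $\delta$-sublinear.

Let $u_0$ be as in the statement, or let $u_0=0$ if no such point is given. Put $P=M+\mathbb R_+u_0$. For $m\in M$, $s\ge0$ and $t>0$,
$$(te,m+su_0)=s(0,u_0)+(te,m)\in C_A .$$
So $P\subset D_A$ and $v_A\le0$ on $P$. If $p$ vanishes on $M$, it also vanishes on $P$. By theorem 3.3.2 there is a linear $\lambda$, nonnegative on $P$, with
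$$v_A+\lambda+\rho_\delta\,p\ge0\quad\text{on }D_A.\tag{3.5}$$
In particular $\lambda\in M'$. Also $\lambda(u_0)=0$, because both $u_0$ and $-u_0$ lie in $P$.

Finally, let $(y,u)\in A$, $z\in u+M$ and $t=\lambda(z)+\rho_\delta p(z)$. If $y+te\in-\operatorname{cor}(K)$, then
$$(-te,z)=(y,u)+(-te-y,\ z-u)\in C_A .$$
By lemma 2.2.1 this gives $v_A(z)<-t$, contrary to (3.5). □

**Theorem 3.5.** *Let problem* (3.1) *be regular, let $x_0\in\Omega$, and let $\kappa(p)<\infty$. Suppose that $A(x_0)$ is $\delta$-PGSCL. Then the following are equivalent.*

*(a) $x_0$ is a weakly efficient solution of* (3.1).

*(b) There is $T_0\in\Gamma$, with $T_0(g(x_0))=0$, such that $(x_0,0)$ is a weakly efficient solution of* (3.3) *for $T=T_0$ and $\rho=\rho_\delta$.*

*The operator can be taken of the form $T_0(z)=\lambda(z)e$ with $\lambda\in M'$. If $p$ vanishes on $M$, then (b) implies that $x_0$ is a weakly efficient solution of*
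$$K-\operatorname{Min}\{f(x)+T_0(g(x))+\kappa(p)\,\delta\,p(g(x))\,e:\ x\in X\}.\tag{3.6}$$

**Proof.** Assume (a). Then statement (i) of theorem 3.4 fails for $A=A(x_0)$. Take $\lambda$ from statement (ii), with $u_0=g(x_0)$, and put $T_0(z)=\lambda(z)e$. Then $T_0\in\Gamma$ and $T_0(g(x_0))=0$. Statement (ii) says exactly that $(x_0,0)$ is weakly efficient for (3.3).

Conversely, for each $x\in\Omega$ the pair $(x,0)$ is feasible for (3.3) and has value $f(x)$. So (b) implies (a).

For the last assertion take $z=g(x)$ in (3.3). Since $p(g(x_0))=0$ and $T_0(g(x_0))=0$, the objective of (3.6) takes the value $f(x_0)$ at $x_0$. □

**Corollary 3.6.** *Suppose that problem* (3.2) *satisfies the Slater condition and that the set $D_2=\operatorname{cone}(g_2(X))+M_2$ satisfies $D_2=-D_2$. Let $x_0$ be a weakly efficient solution.*

1. *If $A(x_0)$ is $\delta$-PGSCL and $\kappa(p)<\infty$, then statement (b) of theorem 3.5 holds.*
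2. *Suppose that $A(x_0)$ is $0$-PGSCL, as happens when it is $(K\times M_1,M_2)$ PGSCL. Then there is $T_0\in\Gamma$, with $T_0(g_1(x_0),g_2(x_0))=0$, such that $x_0$ is a weakly efficient solution of*
$$K-\operatorname{Min}\{f(x)+T_0(g_1(x),g_2(x)):x\in X\}.$$

**Proof.** By lemma 2.2.4 and proposition 2.3.3(b), the problem is regular. This gives (1). For (2), use proposition 2.3.3(a) and proposition 2.3.1, and apply theorem 3.5 with $p=0$. □

**Remark.** Theorem 3.8 in [18] asserts the conclusion of corollary 3.6.2 with a condition of nonempty intrinsic core in place of $D_2=-D_2$. This is not enough. Take
$$X=\{(s,u)\in\mathbb R^2:u\ge s^2\},\qquad f(s,u)=s,\qquad g_1(s,u)=-1,\qquad g_2(s,u)=u,$$
with $K=M_1=\mathbb R_+$ and $M_2=\{0\}$. The problem is convex and finite dimensional, the Slater condition holds, and $(0,0)$ is the only feasible point. So all hypotheses of that theorem are satisfied. But no function $s-t_1+t_2u$ attains its minimum over $X$ at $(0,0)$, as one sees along the parabola $u=s^2$. The proof in [18] overlooks the case in which only the multiplier of $g_2$ is nonzero.

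**Remark.** Regularity is the weakest condition on the cone $\operatorname{cone}(g(X))+M$ under which theorem 3.5 holds. This cone is convex by lemma 2.2.4. Let $D\supset M$ be any convex cone that is not a subspace, and put $D_0=D\cap(-D)$. Take
$$X=\{(y,z)\in Y\times D:\ z\notin D_0\ \text{or}\ y\in K\},$$
and let $f,g$ be the two projections. The set $X$ is a convex cone, since a sum of two elements of $D$ lies in $D_0$ only if both do. Thus $A(0)=X$ is PGSCL, and $\operatorname{cone}(g(X))+M=D$.

Feasible points have $z\in D_0$, hence $y\in K$, so the origin is weakly efficient. For $z\in D\setminus D_0$, however, the value $y$ is arbitrary. Hence (b) fails for every $T$ and every $\rho$.

## 4. The size of the penalty parameter

In this section $M=\{0\}$ and $p\neq0$. The triple $(Y,K,e)$ is fixed but arbitrary. The lower bounds allow operators of any rank, and they hold even for surjective constraint maps.

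**Definition 4.1.** *Call $c\ge0$* admissible *if the following holds for every $\delta>0$ and every problem* (3.1) *with $g(X)=Z$. Whenever $x_0$ is weakly efficient and $A(x_0)$ is $\delta$-PGSCL, there is a linear $T:Z\to Y$ such that $(x_0,0)$ is weakly efficient for* (3.3) *with $\rho=c\delta$. The* optimal factor *$\kappa^*(p)$ is the infimum of the admissible numbers, with $\inf\emptyset=+\infty$.*

**Theorem 4.2.** *With the absolute constant $c_1$ of proposition 2.5,*
$$\tfrac1{25}\log_2(1+N(p))\le\kappa^*(p)\le\kappa(p)\le c_1\log_2(1+N(p)).$$
*In particular, an admissible number exists if and only if $N(p)<\infty$. If $Z$ is an infinite-dimensional inner product space and $p$ is its norm, then*
$$\kappa^*(p)=\kappa(p)=2+\sqrt2 .$$

**Proof.** The upper bounds follow from theorem 3.5 and proposition 2.5. Let $c$ be admissible. We first show that every $\delta$-sublinear $v$ on $Z$, with $\delta>0$, satisfies
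$$\sum z_i=0\quad\Longrightarrow\quad\sum v(z_i)+c\delta\sum p(z_i)\ge0.\tag{4.1}$$

Take $X=\{(y,z):\mu(y)\ge v(z)\}$, let $f,g$ be the projections, and let $x_0=(0,0)$. Then $g(X)=Z$ and $x_0$ is weakly efficient. By lemma 2.6.1, $A(x_0)$ is $\delta$-PGSCL. Let $T$ be as in definition 4.1, and suppose that for some $z$
$$\eta=-\big(v(z)+\mu(Tz)+c\delta p(z)\big)>0 .$$
The vector $y=-Tz-(c\delta p(z)+\eta)e$ satisfies $\mu(y)=v(z)$, so $(y,z)\in X$. Its value in (3.3) is $-\eta e\in-\operatorname{cor}(K)$, a contradiction. Hence $v+\mu\circ T+c\delta p\ge0$ on $Z$. Summing over the $z_i$ gives (4.1).

We apply (4.1) to three functionals.

1. The functional $v=-p$ is $1$-sublinear. Using a pair $z,-z$ with $p(z)>0$, we get $c\ge1$.

2. Let $u_1,\dots,u_n$ satisfy (2.1). On their span consider Ribe's functional [7],
$$h\Big(\sum a_iu_i\Big)=\sum\varphi(a_i)-\varphi\Big(\sum a_i\Big).$$
It is homogeneous and continuous, so $|h|\le Bp$ for some $B>0$. By (1.3), its error in additivity at two coefficient vectors $a,a'$ is at most $2\sum(|a_i|+|a_i'|)$. By (2.1) it is therefore $4$-sublinear. Lemma 2.6.2 shows that $v=h_{3B}$ is $12$-sublinear on $Z$, with
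$$v(-u_i)\le0,\qquad v\Big(\sum u_i\Big)\le-n\log_2n .$$
Applying (4.1) to $-u_1,\dots,-u_n,\sum u_i$ gives $0\le-n\log_2n+24cn$.

   Thus $c\ge\frac1{24}\log_2N(p)$. Together with (1), this yields
$$\log_2(1+N(p))\le1+\log_2N(p)\le25c .$$

3. Let $p=\|\cdot\|$ be an inner product norm, and let $u_1,\dots,u_n$ be orthonormal. Let $F$ be the convex cone they generate. Put $B=2+\sqrt2$ and $h=-B\|\cdot\|$ on $F$. For $u,u'\in F$ we have $\langle u,u'\rangle\ge0$, so $\|u+u'\|\ge(\|u\|+\|u'\|)/\sqrt2$. Since $B(1-1/\sqrt2)=1$, the functional $h$ is $1$-sublinear on $F$.

   For $L>B$, lemma 2.6.2 shows that $h_L$ is $\gamma$-sublinear on $Z$, with $\gamma=(1-B^2/L^2)^{-1/2}$. It also gives
$$h_L(u_i)\le-B,\qquad h_L\Big(-\sum u_i\Big)\le L\sqrt n .$$
Applying (4.1) to $u_1,\dots,u_n,-\sum u_i$, we obtain
$$c\,\gamma\ge\frac{Bn-L\sqrt n}{n+\sqrt n}.\tag{4.2}$$
In infinite dimension we may let $n\to\infty$ and then $L\to\infty$. This gives $c\ge2+\sqrt2$. □

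**Corollary 4.3.** *For $m$ scalar equality constraints, as $m\to\infty$, the optimal factor*

1. *is of order $\log m$ for the sum norm;*
2. *is of order $\log\log m$ for the maximum norm;*
3. *is at most $2+\sqrt2$, and tends to $2+\sqrt2$, for the Euclidean norm.*

**Proof.** Items (1) and (2) follow from theorem 4.2 and proposition 2.5.3. For (3), use proposition 2.5.1 and inequality (4.2) with $n=m$. □

**Remark.** Since $\kappa^*(p)\ge1$, the penalty term cannot be removed when $\delta>0$. When $p$ does not vanish on $M$, we do not claim that the factor $2$ in $\rho_\delta$ is optimal. It is used only to obtain $T_0\in\Gamma$ and $T_0(g(x_0))=0$.

## References

[1] D. H. Hyers, S. M. Ulam: Approximately convex functions, Proceedings of the American Mathematical Society 3 (1952) 821–828.

[2] K. Fan: Minimax theorems, Proceedings of the National Academy of Sciences of the USA 39 (1953) 42–47.

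[3] R. C. James: Uniformly non-square Banach spaces, Annals of Mathematics 80 (1964) 542–550.

[4] R. B. Holmes: Geometric Functional Analysis and its Applications, Springer-Verlag, New York (1975).

[5] J.-P. Aubin, I. Ekeland: Estimates of the duality gap in nonconvex optimization, Mathematics of Operations Research 1 (1976) 225–245.

[6] N. J. Kalton: The three space problem for locally bounded F-spaces, Compositio Mathematica 37 (1978) 243–276.

[7] M. Ribe: Examples for the nonlocally convex three space problem, Proceedings of the American Mathematical Society 73 (1979) 351–355.

[8] G. Pisier: Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé V, École Polytechnique, Palaiseau (1981).

[9] J. Elton: Sign-embeddings of $\ell_1^n$, Transactions of the American Mathematical Society 279 (1983) 113–124.

[10] N. J. Kalton, J. W. Roberts: Uniformly exhaustive submeasures and nearly additive set functions, Transactions of the American Mathematical Society 278 (1983) 803–816.

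[11] C. Gerth, P. Weidner: Nonconvex separation theorems and some applications in vector optimization, Journal of Optimization Theory and Applications 67 (1990) 297–320.

[12] E. Casini, P. L. Papini: A counterexample to the infinity version of the Hyers and Ulam stability theorem, Proceedings of the American Mathematical Society 118 (1993) 885–890.

[13] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer-Verlag, Berlin (1998).

[14] T. Illés, G. Kassay: Theorems of the alternative and optimality conditions for convexlike and general convexlike programming, Journal of Optimization Theory and Applications 101 (1999) 243–257.

[15] A. Y. Azimov, R. N. Gasimov: On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, International Journal of Applied Mathematics 1 (1999) 171–192.

[16] Y. A. Brudnyi, N. J. Kalton: Polynomial approximation on convex subsets of $\mathbb R^n$, Constructive Approximation 16 (2000) 161–199.

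[17] S. J. Dilworth, R. Howard, J. W. Roberts: On the size of approximately convex sets in normed spaces, Studia Mathematica 140 (2000) 213–241.

[18] M. Adán, V. Novo: Partial and generalized subconvexity in vector optimization problems, Journal of Convex Analysis 8 (2001) 583–594.

[19] F. Cabello Sánchez: Nearly convex functions, perturbations of norms and K-spaces, Proceedings of the American Mathematical Society 129 (2001) 753–758.

[20] X. X. Huang, X. Q. Yang: Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization, SIAM Journal on Optimization 13 (2002) 675–692.

[21] M. Adán, V. Novo: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, European Journal of Operational Research 149 (2003) 641–653.

[22] S. Mendelson, R. Vershynin: Entropy and the combinatorial dimension, Inventiones Mathematicae 152 (2003) 37–55; arXiv:math/0203275.

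[23] F. Cabello Sánchez, J. M. F. Castillo, P. L. Papini: Seven views on approximate convexity and the geometry of K-spaces, Journal of the London Mathematical Society 72 (2005) 457–477.

[24] P. H. Sach: New generalized convexity notion for set-valued maps and application to vector optimization, Journal of Optimization Theory and Applications 125 (2005) 157–179.

[25] E. Hernández, B. Jiménez, V. Novo: Weak and proper efficiency in set-valued optimization on real linear spaces, Journal of Convex Analysis 14 (2007) 275–296.

[26] F. Flores-Bazán, N. Hadjisavvas, C. Vera: An optimal alternative theorem and applications to mathematical programming, Journal of Global Optimization 37 (2007) 229–243.

[27] F. Flores-Bazán, G. Mastroeni: Strong duality in cone constrained nonconvex optimization, SIAM Journal on Optimization 23 (2013) 153–169.

[28] F. García-Castaño, M. Á. Melguizo-Padial: Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186 (2026).

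[29] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán, J.-C. Yao: Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844 (2026).
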